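# Nonparametric Sequential Prediction with a Single Learned Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for kernel prediction of stationary and ergodic processes have relied on extra assumptions, such as mixing, or on aggregating a doubly infinite array of experts. We show that neither is needed. Our main result is a finite-sample oracle inequality for the ordinary Nadaraya–Watson rule. It holds for every bounded stochastic process, for features produced by any learning procedure, and for a kernel that may be chosen afresh in each round from an equicontinuous class. Consequently, one kernel rule, run on learned features and one fixed extra coordinate, attains the optimal average loss for every stationary and ergodic process. It also has sublinear regret against the best kernel in hindsight, and a nearly minimax rate when the learned features are good. We then determine the limits of the method. A radial kernel rule is consistent for all stationary Markov processes exactly when its kernel is continuous. For maximum-norm kernels on raw windows of $k$ observations in dimension $d$, the critical rate of memory decay is $2^{-dk}$, up to a factor $k^2$.

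## 1 Introduction

In nonparametric sequential prediction, a learner observes a stationary and ergodic process about which nothing else is known. Algoet (1994) identified the smallest achievable average loss, $\mathcal V^*$. A strategy that attains it for every such process is called universal.

Universal strategies have long been known (Algoet, 1992; Morvai *et al.*, 1996), but the early ones need very large samples. Practical strategies are often built from the kernel rule of Nadaraya (1964) and Watson (1964). To make this rule universal, one runs an expert for every window length and every bandwidth in a sequence, keeps each bandwidth fixed, and aggregates the doubly infinite array (Györfi *et al.*, 2006; Biau *et al.*, 2010). Uziel (2020) proposed learning the kernels with a neural network. That algorithm, ONLK, has a short-term goal, to compete with the best kernel in hindsight, and a long-term goal, to attain $\mathcal V^*$. The first is met for finitely many kernels. The second is analyzed for $\alpha$-mixing processes with a bounded density, and a footnote suggests that these assumptions can be removed.

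Behind this work lies a basic question: what does the kernel rule itself, with a shrinking bandwidth, do on data that are only ergodic? The evidence has been negative. Kernel density estimates and partitioning estimates can fail (Györfi and Lugosi, 1992; Györfi *et al.*, 1998), and no method estimates the regression function in integrated error for all ergodic processes (Nobel, 1999). Yakowitz *et al.* (1999) observed that the methods known to work without mixing lay outside the traditional classes, and their own modified kernel estimate needs a known Lipschitz constant. For Markov processes they regarded Harris recurrence, used by Yakowitz (1993), as hard to weaken.

In this paper we show that the kernel rule nevertheless predicts well, because prediction requires accuracy only at the points the process visits. We prove the following.

- The rule satisfies an oracle inequality with no stationarity, mixing or density assumption, uniformly over learned kernels (Theorem 1).
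- A single rule, with no aggregation, meets both goals on every stationary and ergodic process, however its network is trained (Theorem 2).
- A continuous kernel is consistent for every stationary Markov process. A radial kernel with a jump, such as the moving window, is not (Theorem 3).
- On raw windows, the rule succeeds when memory decays slightly faster than $2^{-dk}$ and can fail at $2^{-dk}$. Letting the window grow does not make it universal (Theorem 4).

Our proofs build on several earlier ideas. Approximating the regression function by a continuous one, and bounding how much the weights amplify the remainder, is the method of Stone (1977), Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Their amplification bounds use independence. We replace them with a pathwise bound derived from Hardy's inequality. Counting visits to cells along an arbitrary sequence goes back to Kulkarni and Posner (1995); see also Kulkarni *et al.* (2002). Those papers assume a smooth regression function and conditionally independent responses. Delattre and Gaïffas (2011) allow martingale noise, at a fixed query point. Dasgupta and So (2024) and Bhattacharjee *et al.* (2025) treat nearest neighbours under uniformly dominated sampling. The latter show that adaptive sampling can create patterns out of noise, an idea that we adapt to stationary processes. Finally, other algorithms have regret guarantees against smooth or continuous predictors on arbitrary sequences (Vovk, 2007; Rakhlin and Sridharan, 2014; Kuzborskij and Cesa-Bianchi, 2017). Those guarantees do not cover the kernel rule.

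Section 2 describes the setting and the two goals. Section 3 presents the algorithm and proves its guarantees. Section 4 treats experts on raw windows and contains the counterexamples.

## 2 Problem formulation

Let $\mathcal X=[0,1]^d$, and let $\mathcal Y\subset\mathbb R^m$ be compact and convex. In round $t$ the player predicts $y_t\in\mathcal Y$, observes $X_t\in\mathcal X$ and pays $l(y_t,X_t)$. The loss is continuous, and strictly convex in its first argument. For a probability measure $P$ on $\mathcal X$, write $P\varphi=\int\varphi\,dP$, and let $y(P)$ be the unique minimizer of $y\mapsto Pl(y,\cdot)$.

The process is adapted to a filtration $(\mathcal F_t)$, and $P_t$ is the conditional law of $X_t$ given $\mathcal F_{t-1}$. A stationary process is extended to all integer times, with $\mathcal F_t=\sigma(X_s:s\le t)$. If it is also ergodic, Birkhoff's theorem gives

$$\frac1T\sum_{t=1}^T l(y(P_t),X_t)\to\mathcal V^*\triangleq\mathbb E\min_{y\in\mathcal Y}P_0\,l(y,\cdot)\quad\text{a.s.}\tag{1}$$

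For every strategy, the lower limit of the average loss is at least $\mathcal V^*$ a.s. (Algoet, 1994).

### 2.1 Kernel prediction on learned features

Before round $t$, the player computes and stores an $\mathcal F_{t-1}$-measurable feature vector $Z_t\in[0,1]^D$. A randomized learner is covered by fixing its random seed. We write $\|\cdot\|$ for the maximum norm. For a bandwidth vector $h\in(0,1]^D$, division by $h$ is coordinatewise and $|h|=\prod_ih_i$.

**Definition 1** (Admissible class). *A class $\mathcal K$ of functions $K:\mathbb R^D\to[0,1]$ with $K(0)=1$ is admissible if it is equicontinuous and, for some $\Lambda$, every member satisfies $K(u)\le\Lambda e^{-\|u\|}$.*

We take $\mathcal K$ to be closed, hence compact, in the uniform norm. This loses no generality and makes the suprema below measurable. Fix $\rho\in(0,1]$ such that every $K\in\mathcal K$ is at least $1/2$ on $\|u\|\le\rho$. Let $M(\varepsilon)$ be the smallest size of an $\varepsilon$-net of the set

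$$\{K(\cdot-u_0):K\in\mathcal K,\ \|u_0\|\le1\}$$

in the norm $\sup_ue^{\|u\|/2}|g(u)|$, with net points taken from the set. It is finite by the Arzelà–Ascoli theorem.

One example is the *Gaussian Mahalanobis class* of kernels $\exp(-u^\top\Sigma u)$, with the eigenvalues of $\Sigma$ in a fixed compact subset of $(0,\infty)$. Here $\log M(\varepsilon)=O(\log(1/\varepsilon))$. Another consists of the kernels $\exp(-\|\Phi(u)-\Phi(0)\|_2^2)$, where $\Phi$ ranges over all networks with given bi-Lipschitz constants.

The kernel estimate in round $t$, from the history $a\le s<t$, is

$$\hat P^K_{a,t}=\sum_{s=a}^{t-1}w_{ts}\,\delta_{X_s},\qquad w_{ts}=\frac{v_{ts}}{W_t},\qquad v_{ts}=K\Big(\frac{Z_s-Z_t}{h}\Big),\qquad W_t=\sum_{s=a}^{t-1}v_{ts}.\tag{2}$$

If $W_t=0$, the estimate is $\delta_0$. Given bandwidths $(h_t)$, let $y_t^K=y(\hat P^K_{1,t})$, computed with $h=h_t$. We adopt the two goals of Uziel (2020), allowing an infinite class and a comparator that changes in every round.

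**Short-term goal:** Almost surely,

$$\sum_{t=1}^Tl(y_t,X_t)-\sum_{t=1}^T\inf_{K\in\mathcal K}l(y_t^K,X_t)=o(T).$$

**Long-term goal:** Almost surely, $\frac1T\sum_{t=1}^Tl(y_t,X_t)\to\mathcal V^*$.

## 3 Prediction with a Single Learned Kernel (SLK)

SLK is the rule (2) with three ingredients.

> **Algorithm 1** Single Learned Kernel (SLK)
>
> **Input:** an admissible class $\mathcal K$ on $\mathbb R^{q+1}$ and regular bandwidths $(h_t)$.
>
> **For** $t=1,2,\dots$
> 1. Compute learned features $U_t\in[0,1]^q$ and the summary $\psi_t$. Store $Z_t=(U_t,\psi_t)$.
> 2. Choose any $K_t\in\mathcal K$.
> 3. Play $y_t=y_t^{K_t}$ and observe $X_t$.
> 4. Update the network by any method.

**The learned part.** The vector $U_t$ and the kernel $K_t$ are arbitrary measurable functions of the past. Nothing is assumed about the architecture or about the convergence of training. Stored features are not recomputed. With a Gaussian kernel, (2) is a softmax attention head over cached keys.

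**The summary coordinate.** List all binary digits of all coordinates of $X_{t-1},X_{t-2},\dots$ in a fixed order $b_1,b_2,\dots$, and put $\bar\psi_t=\sum_j2b_j3^{-j}$. This number determines the infinite past. Its computable version $\psi_t$ keeps the first $t$ terms and treats unobserved values as zero. Thus $|\psi_t-\bar\psi_t|\to0$ uniformly. The summary is a safeguard against a network that discards useful information.

**The bandwidths.** A deterministic sequence $(h_t)$ is *regular* if each coordinate is nonincreasing and tends to zero, $h_{2t}\ge h_t/c_h$ coordinatewise for some constant $c_h$, and $t|h_t|/\log t\to\infty$.

### 3.1 Theoretical Guarantee

For $f:[0,1]^D\to\mathbb R$, let

$$\omega_f(h)=\sup\{|f(z)-f(z')|:\|(z-z')/h\|\le1\}.$$

Let $\Psi(x)=x\log(1+1/x)$. This function increases, tends to $0$ at $0$, and satisfies $\Psi(cx)\le c\Psi(x)$ for $c\ge1$.

**Theorem 1** (Oracle inequality). *Let $\mathcal K$ be admissible, and let the process and the features be arbitrary. Fix a measurable $\varphi:\mathcal X\to[0,1]$, integers $0\le n<T$, a bandwidth $h$, and $\varepsilon,\delta\in(0,1)$. Put $m_t=P_t\varphi$ and*

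$$E_t=\sup_{K\in\mathcal K}\ \max_{1\le a\le n+1}\big|\hat P^K_{a,t}\varphi-m_t\big|,\qquad L=\log\frac{2(2/\rho)^DM(\varepsilon)T^3}{|h|\,\delta}.$$

*With probability at least $1-\delta$, for all $f:[0,1]^D\to\mathbb R$ simultaneously,*

$$\frac1T\sum_{t=n+1}^TE_t^2\le A\left[\frac1T\sum_{t=1}^T\big(f(Z_t)-m_t\big)^2+\omega_f(h)^2+\varepsilon+\Psi\Big(\frac{L}{T|h|}\Big)\right],\tag{3}$$

*where $A$ depends only on $D$, $\Lambda$ and $\rho$.*

**Theorem 2** (SLK). *For every stationary and ergodic process, and any learned features,*

$$\frac1T\sum_{t=1}^T\sup_{K\in\mathcal K}\big|l(y_t^K,X_t)-l(y(P_t),X_t)\big|\to0\quad a.s.\tag{4}$$

*Hence SLK meets both goals, however the kernels $K_t$ are chosen. If the process is Markov of order $k$, the same holds for the features $Z_t=(X_{t-k},\dots,X_{t-1})$, padded with zeros when $t\le k$.*

Good features also yield a rate, and the summary coordinate costs only a logarithmic factor.

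**Corollary 1.** *Run SLK with the Gaussian Mahalanobis class, with bandwidth $t^{-1/(q+2)}$ on the learned coordinates and $1/\log(t+2)$ on the summary. For every process, every measurable $\varphi:\mathcal X\to[0,1]$ and every $n\ge2$, with probability at least $1-1/n$,*

$$\frac1n\sum_{t=n+1}^{2n}\big(\hat P^{K_t}_{1,t}\varphi-m_t\big)^2\le C\inf_f\left[\frac1n\sum_{t=1}^{2n}\big(f(U_t)-m_t\big)^2+\frac{\mathrm{Lip}(f)^2+\log^3n}{n^{2/(q+2)}}\right],$$

*where $C$ depends only on $q$ and the class.*

The exponent $2/(q+2)$ is optimal even for i.i.d. regression (Stone, 1982).

The proofs rest on the following lemma. It uses Hardy's inequality, $\int_0^\infty\big(x^{-1}\int_0^xg\big)^2dx\le4\int_0^\infty g^2$ for $g\ge0$ (Hardy *et al.*, 1952, Theorem 327).

**Lemma 1.** *Let $p_s>0$ and $e_s\ge0$ be finitely many numbers, and let $B>0$. For $r\ge1$, let $H_r$ be the maximum of $\sum_sw_se_s$ subject to $0\le w_s\le Bp_s/r$ and $\sum_sw_s\le1$. Then*

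$$\sum_{r\ge1}H_r^2\le4B\sum_sp_se_s^2.$$

*Proof.* Let $g$ be the nonincreasing step function on $(0,\infty)$ that takes each value $e_s$ on an interval of length $p_s$ and then vanishes. Put $\bar g(x)=x^{-1}\int_0^xg$. Spreading each $w_s$ over its interval gives a density bounded by $B/r$, of total mass at most one. Hence $H_r\le\bar g(r/B)$. Since $\bar g$ is nonincreasing,

$$\sum_r\bar g(r/B)^2\le B\int_0^\infty\bar g^2\le4B\int_0^\infty g^2.\qquad\square$$

*Proof of Theorem 1.* We first show that repeated visits to a region force the weights to spread out. We then bound the bias and the noise separately.

**First step.** Tile $\mathbb R^D$ with half-open boxes of side lengths $\rho h_1,\dots,\rho h_D$. The boxes that meet $[0,1]^D$ are called cells, and there are $N\le(2/\rho)^D/|h|$ of them. For a cell $C$ with lower corner $z_C$, put

$$d_{Cs}=\|(Z_s-z_C)/h\|,\qquad p_{Cs}=e^{-d_{Cs}/2},\qquad n_C=\sum_{s=1}^Tp_{Cs}.$$

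After division by $h$, the corners lie on a lattice of spacing $\rho$. So for some $A_0=A_0(D,\rho)$,

$$\sum_Cp_{Cs}(2+d_{Cs})^2\le A_0\quad\text{for every }s.\tag{5}$$

For $n<t\le T$, define the *rank* $r_t$ as the number of $s\in(n,t]$ for which $Z_s$ is in the cell of $Z_t$. A round is determined by its cell and its rank.

Suppose that round $t$ has cell $C$ and rank $r\ge2$. The $r-1$ earlier visits belong to every history with $a\le n+1$, and each has $v_{ts}\ge1/2$. Also, $v_{ts}\le e\Lambda p_{Cs}$ for every $s$. Thus, for all $K$ and $a$, with $B=4e\Lambda$,

$$W_t\ge\frac r4,\qquad w_{ts}\le\frac{4v_{ts}}r\le\frac{Bp_{Cs}}r.\tag{6}$$

For such rounds, writing $\xi_s=\varphi(X_s)-m_s$,

$$\hat P^K_{a,t}\varphi-m_t=\sum_sw_{ts}(m_s-m_t)+\sum_sw_{ts}\xi_s.\tag{7}$$

**Second step.** Put $\Delta_s=|f(Z_s)-m_s|$. Subdividing the segment from $Z_s$ to $Z_t$ gives $|f(Z_s)-f(Z_t)|\le(2+d_{Cs})\,\omega_f(h)$. Hence

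$$|m_s-m_t|\le e_{Cs}+\Delta_t,\qquad e_{Cs}=\Delta_s+(2+d_{Cs})\,\omega_f(h).$$

Let $H_r(C)$ be the quantity of Lemma 1 for the numbers $p_{Cs}$ and $e_{Cs}$. By (6), the first sum in (7) is at most $H_r(C)+\Delta_t$ in absolute value. Lemma 1 and (5) give

$$\sum_C\sum_rH_r(C)^2\le8BA_0\Big(\sum_{s=1}^T\Delta_s^2+T\omega_f(h)^2\Big).\tag{8}$$

This holds on every sample path and for every $f$.

**Third step.** Fix a cell $C$ and a member $g$ of the $\varepsilon$-net, and put $g_s=g((Z_s-z_C)/h)\in[0,1]$. This variable is $\mathcal F_{s-1}$-measurable. Given $\mathcal F_{s-1}$, the variable $\xi_s$ is centered and lies in an interval of length one. By Hoeffding's lemma and $g_s^2\le g_s$,

$$\mathbb E\big[\exp(\pm\lambda g_s\xi_s-\lambda^2g_s/8)\mid\mathcal F_{s-1}\big]\le1.$$

Take $\lambda_r=\sqrt{L/r}$. Markov's inequality and a union bound show that, with probability at least $1-\delta$,

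$$\Big|\sum_{s=a}^{t-1}g_s\xi_s\Big|\le\frac{\lambda_r}8\sum_{s=a}^{t-1}g_s+\sqrt{Lr}\tag{9}$$

for all $C$, all $g$ and all $a,t,r\le T$. We work on this event.

Consider a round with cell $C$ and rank $r\ge2$, and any $K$ and $a$. Some member $g$ of the net satisfies $|v_{ts}-g_s|\le\varepsilon p_{Cs}$ for all $s$. If $r\ge L$, then $\lambda_r\le1$, and (9) yields

$$\Big|\sum_sv_{ts}\xi_s\Big|\le\frac{\lambda_rW_t}8+\sqrt{Lr}+\frac98\,\varepsilon n_C.$$

Dividing by $W_t\ge r/4$, we obtain

$$\Big|\sum_sw_{ts}\xi_s\Big|\le\min\Big\{1,\ 5\sqrt{L/r}+5\varepsilon n_C/r\Big\}.$$

For $r<L$ this bound is trivial. Its square is at most

$$\min\{1,50L/r\}+\min\{1,50\varepsilon^2n_C^2/r^2\}.\tag{10}$$

For $r=1$, expression (10) is at least one, so it bounds $E_t^2$ itself.

Let $T_C$ be the number of rounds in $(n,T]$ with cell $C$. Comparison with integrals bounds the sum of (10) over $r\le T_C$ by $100L\log(1+T_C/(50L))+15\varepsilon n_C$. By concavity and (5), the sum over all cells is at most

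$$2T\,\Psi(50LN/T)+15\varepsilon A_0T.\tag{11}$$

Combining (7), (8) and (11) proves (3). $\square$

*Proof of Theorem 2 and Corollary 1.*

**First step.** Enlarge $\mathcal K$ by allowing each coordinate of $u$ to be multiplied by a factor in $[1,c_h]$. The enlarged class is admissible. For $n<t\le2n$, a kernel from $\mathcal K$ with bandwidth $h_t$ is a kernel from the enlarged class with bandwidth $h_n$. We may therefore apply Theorem 1 to the block $(n,2n]$, with $h=h_n$ and $\delta=1/n$.

In the setting of Corollary 1, take $\varepsilon=1/n$ and let $f$ depend only on the learned coordinates. The enlarged class is again of Gaussian Mahalanobis type, so $L=O(\log n)$. Also $n|h_n|=n^{2/(q+2)}/\log(n+2)$. Substituting into (3) proves the corollary.

**Second step.** Let the process be stationary and ergodic, and fix $\varphi$ and $\varepsilon$. Since $\bar\psi_t$ generates $\mathcal F_{t-1}$, we have $m_t=g(\bar\psi_t)$ for a Borel function $g$ that does not depend on $t$. Choose a continuous $f$ with $\mathbb E(f(\bar\psi_0)-g(\bar\psi_0))^2\le\varepsilon$. Birkhoff's theorem and the uniform continuity of $f$ give

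$$\limsup_T\frac1T\sum_{t=1}^T\big(f(\psi_t)-m_t\big)^2\le\varepsilon\quad\text{a.s.}$$

In the Markov case, use the window of length $k$ in place of $\bar\psi_t$.

Apply the first step with $n=2^j$. We have $\omega_f(h_n)\to0$, and $L=O(\log n)=o(n|h_n|)$. By the Borel–Cantelli lemma, the upper limit of the left side of (3) along these blocks is at most $2A\varepsilon$ a.s. Letting $\varepsilon\downarrow0$ along a sequence and summing the blocks gives

$$\frac1T\sum_{t=1}^T\sup_{K\in\mathcal K}\big|\hat P^K_{1,t}\varphi-P_t\varphi\big|\to0\quad\text{a.s.}\tag{12}$$

**Third step.** Let $(\varphi_i)$ be dense among the continuous functions from $\mathcal X$ to $[0,1]$. The metric $\mathrm{dist}(P,Q)=\sum_i2^{-i}|P\varphi_i-Q\varphi_i|$ induces weak convergence on the compact space of probability measures on $\mathcal X$. By (12), the averages of $\sup_K\mathrm{dist}(\hat P^K_{1,t},P_t)$ tend to zero a.s.

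If $Q\to P$ weakly, then $Ql(y,\cdot)\to Pl(y,\cdot)$ uniformly in $y$. As the minimizer is unique, $y(\cdot)$ is continuous. By compactness, for each $\eta>0$ there is a constant $c$ such that

$$|l(y(Q),x)-l(y(P),x)|\le\eta+c\,\mathrm{dist}(P,Q)\quad\text{for all }P,Q,x.$$

This proves (4). The short-term goal follows directly, and the long-term goal follows from (1). $\square$

The long-term goal holds for every continuous loss, including the portfolio loss with price relatives bounded away from zero. Indeed, any measurable minimizer $y_t$ has conditional excess loss at most $2\sup_y|(\hat P^{K_t}_{1,t}-P_t)l(y,\cdot)|$, whose averages vanish by (12). The strong law for bounded martingale differences completes the argument.

## 4 Markovian Experts without Mixing

### 4.1 What raw windows can achieve

We now take $\mathcal Y=\mathcal X$ and $l(y,x)=\|y-x\|_2^2$. The *Markovian expert* with window $k$ is the rule (2) with $Z_s=(X_{s-k},\dots,X_{s-1})$, history $k<s<t$, and a scalar bandwidth $h_t$. For a stationary process, put $\mu_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$ and

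$$R_t=\mathbb E\|y_t-\mu_t\|_2^2=\mathbb E\,l(y_t,X_t)-\mathcal V^*,\qquad\Gamma_k=\mathbb E\big\|\mu_0-\mathbb E[X_0\mid X_{-k},\dots,X_{-1}]\big\|_2^2.$$

Thus $R_t$ is the expert's excess loss, and $\Gamma_k$ is the cost of remembering only $k$ observations. Always $\Gamma_k\downarrow0$.

A *profile* is a nonincreasing $\kappa:[0,\infty)\to[0,1]$ with $\kappa(0)=1$ that vanishes on $(1,\infty)$. It defines the radial kernel $\kappa(\|u\|_*)$, where $\|\cdot\|_*$ is the Euclidean norm or the maximum norm.

**Theorem 3** (Continuity).

*(a) Let $\mathcal K$ be admissible, $h_t\to0$ and $th_t^{dk}/\log t\to\infty$. For every stationary process and any data-dependent $K_t\in\mathcal K$,*

$$\limsup_tR_t\le2A\Gamma_k.$$

*In particular, $R_t\to0$ for every stationary Markov process of order $k$.*

*(b) Let $\mathcal P$ be a family of profiles that is equicontinuous at $0$ but not everywhere. Let $k=1$ and $h_t\to0$. There are a stationary and ergodic Markov process and a deterministic choice of $\kappa_t\in\mathcal P$ for which $\limsup_tR_t>0$.*

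Among profiles that are continuous at $0$, the continuous ones are therefore exactly those that are consistent for all stationary Markov processes. The moving window fails for every vanishing bandwidth sequence. The mean-square convergence in (a) cannot be replaced by almost sure convergence, which no method achieves for all ergodic Markov chains (Györfi *et al.*, 1998, Theorem 2, due to Ryabko).

**Theorem 4** (Memory threshold). *Let $\kappa$ be a continuous profile that is positive on $[0,1)$.*

*(a) For the maximum norm and bandwidths as in Theorem 3(a), every stationary process satisfies*

$$\limsup_tR_t\le C\big(k^22^{dk}\Gamma_k+2^{-k}\big),$$

*where $C$ depends only on $d$ and $\kappa$.*

*(b) For either norm, take countably many experts. Suppose that each has deterministic nondecreasing windows $k_t$, bounded or not, and deterministic nonincreasing bandwidths $h_t\to0$, with $th_t^{dk_t}\ge1$ eventually. There is a stationary and ergodic process on which every one of these experts satisfies*

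$$\limsup_T\frac1T\sum_{t=1}^TR_t\ge c,$$

*where $c>0$ depends only on $\kappa$. For the maximum norm, this process has $\Gamma_k\le d\,2^{-dk}$ for all $k$.*

The analysis of ONLK rests on the claim that the experts' limiting losses approach $\mathcal V^*$ as $k\to\infty$ (Uziel, 2020, Equation 12). For maximum-norm kernels, the claim holds in expectation without mixing when $\Gamma_k=o(k^{-2}2^{-dk})$. It can fail when $\Gamma_k=O(2^{-dk})$. Part (b) also shows that the constant $A$ must grow at least exponentially with $D$, which is why SLK keeps the dimension fixed.

### 4.2 Proofs of the upper bounds

*Proof of Theorem 3(a).* Fix $t$, put $n=t-1-k$ and $h=h_t$, and let $\varphi$ be a coordinate function. The variables

$$F_j=\sup_{K\in\mathcal K}\big|\hat P^K_{j-n,j}\varphi-m_j\big|,\qquad j\in\mathbb Z,$$

form a stationary sequence, and $F_t$ bounds the expert's error in this coordinate. For $n<j\le2n$, we have $F_j\le E_j$ in Theorem 1 with $T=2n$. Taking $\delta=1/n$ and $f$ continuous, we obtain

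$$\mathbb EF_t^2=\frac1n\,\mathbb E\sum_{j=n+1}^{2n}F_j^2\le2A\big[\mathbb E(f(Z_0)-m_0)^2+\varepsilon\big]+o(1).$$

Let $t\to\infty$. Then let $\varepsilon\downarrow0$ and let $f(Z_0)$ approach $\mathbb E[m_0\mid Z_0]$ in $L^2$. Summing over the coordinates proves the claim. $\square$

*Proof of Theorem 4(a).* We repeat the preceding proof with a sharper bias bound, using orthants in the way Stone (1977) uses cones. From here on $t$ ranges over $(n,2n]$, with history $[t-n,t)$. Put $D=dk$ and $\theta=2^{-k}(\rho/7)^D$.

Let $n'_C$ count the rounds $t$ with $d_{Ct}\le3$. Then $\sum_Cn'_C\le(7/\rho)^Dn$. Discard a round with cell $C$ if $r_t=1$ or $r_t\le\theta n'_C$. At most $N+2^{-k}n$ rounds are discarded, and $N=o(n)$.

Fix $s$. We bound $\sum_tw_{ts}$ over the retained rounds whose history contains $s$. Let $J$ count the rounds $t$ with $\|Z_t-Z_s\|\le h$. If such a round has cell $C$, then $J\le n'_C$. By (6), every retained round therefore satisfies

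$$w_{ts}\le\frac{4v_{ts}}{\theta J}.$$

The rounds with $v_{ts}\le\theta$ thus contribute at most $4$.

Group the other rounds by the orthant of $Z_t-Z_s$ and by the dyadic interval containing $v_{ts}$. There are at most $2^D\lceil\log_2(1/\theta)\rceil$ groups. For $t'<t$ in one group,

$$\|Z_t-Z_{t'}\|\le\max\{\|Z_t-Z_s\|,\|Z_{t'}-Z_s\|\},$$

and so $v_{tt'}\ge v_{ts}/2$. The $j$th member of a group consequently has $W_t\ge jv_{ts}/2$, that is, $w_{ts}\le2/j$. Each group contributes at most

$$\sum_{j\le J}\min\Big\{\frac2j,\frac4{\theta J}\Big\}\le2+2\log\frac2\theta.$$

Hence $\sum_tw_{ts}\le S$ for every $s$, where $S=O(k^22^{dk})$.

In a retained round, the first sum in (7) is at most $\sum_sw_{ts}\Delta_s+\omega_f(h)+\Delta_t$ in absolute value. Jensen's inequality gives $\sum_t(\sum_sw_{ts}\Delta_s)^2\le S\sum_{s\le2n}\Delta_s^2$. Bound the noise by (11) and the error of each discarded round by one. For continuous $f$, the expected mean squared error over the block then has upper limit at most

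$$2^{-k}+4(2S+1)\,\mathbb E(f(Z_0)-m_0)^2.$$

We conclude as in the preceding proof. $\square$

### 4.3 Proofs of the lower bounds

Both counterexamples hide information at finer and finer scales. Let $\mathbf 1=(1,\dots,1)$, and set

$$X_n=\Big(\frac14+\frac{Y_n}2\Big)\mathbf 1+\sigma_n\Big(\alpha_0\mathbf 1+\sum_{j\ge1}\alpha_jV^j_n\Big).$$

Here $Y_n\in\{0,1\}$, the $\sigma_n$ are fair signs independent of each other and of everything else, and the *digit* $V^j_n$ lies in $\{0,\dots,Q_j\}^d$ with $Q_j\ge1$. The *scales* are positive and satisfy

$$\alpha_0\le1/100,\qquad Q_j\alpha_j\le\alpha_{j-1}/25.\tag{13}$$

The digits after the $j$th contribute between $0$ and $\alpha_j/24$ to each coordinate of the sum. So two observations that differ in $Y$, in $\sigma$, or in one of the first $j$ digits are at distance at least $\alpha_j/2$. In particular, $X_n$ determines all of these ingredients.

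Because of the signs, $\mu_t=(\frac14+\frac12\mathbb E[Y_t\mid\mathcal F_{t-1}])\mathbf 1$. If $W_t>0$ and $\hat Y_t=\sum_sw_{ts}Y_s$, then

$$\|y_t-\mu_t\|_2\ge\tfrac12\big|\hat Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}]\big|-2\alpha_0.\tag{14}$$

*Proof of Theorem 3(b).* There are $r_0>0$ and $c\in(0,1]$ such that, for every $\eta\in(0,r_0)$, some $\kappa\in\mathcal P$ satisfies

$$\kappa(r_0-\eta)-\kappa(r_0+\eta)\ge c.\tag{15}$$

Let $\alpha_0=c/100$ and $\nu=\|\mathbf 1\|_*$, and let the $Y_n$ be independent fair bits. The process will run a binary search that places past observations on opposite sides of the jump, according to the bit that followed them.

**First step.** Stage $i$ of the construction appends two digits. The first is $I_n\mathbf 1$, where the $I_n$ are new independent fair bits. For the second, take an independent stationary Markov chain $\tau_n$ on $\{0,\dots,\ell\}$. From $0$ it moves to $0$ or $1$ with equal probability. From any other state it advances by one modulo $\ell+1$. Put

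$$\theta_n=\begin{cases}0,&\tau_n=0,\\ \theta_{n-1}+(2Y_n-1)2^{-\tau_n},&\tau_n>0.\end{cases}$$

The second digit is $2^\ell(1+\theta_n)\mathbf 1$.

When $\tau_n>0$, the number $\theta_n$ is an odd multiple of $2^{-\tau_n}$. So $X_n$ determines the state $(\tau_n,\theta_n)$ of every stage, and $(X_n)$ is Markov. It is stationary and ergodic because it is a factor of a product of independent processes that are mixing in the ergodic-theoretic sense.

**Second step.** We choose the parameters of stage $i$. Let $O_n$ consist of $Y_n$, $\sigma_n$ and the digits of earlier stages. It takes finitely many values. The frequency of each value $(o,b,y)$ of $(O_{s-1},I_{s-1},Y_s)$ converges a.s. to $\mathbb P(O_0=o)/4$.

Choose $T=T_i>T_{i-1}$ so large that the following hold.

- With probability at least $1-1/i$, all these frequencies over $2\le s<T$ are within a factor $1\pm1/i$ of their limits.
- The bandwidth $h=h_T$ is less than half the last scale chosen.
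- The scale $\alpha=r_0h/\nu$, which we assign to the first digit, satisfies (13).

Set $\ell=T^2$. Give the second digit a scale $\alpha'$ so small that (13) holds and $\kappa(3\cdot2^\ell\alpha'\nu/h)\ge1-1/i$ for all $\kappa\in\mathcal P$. Put $\eta=\alpha'\nu/(2h)$, and choose $\kappa_T$ by (15). In all other rounds the profile is arbitrary.

**Third step.** With probability $1/2-o(1)$ as $i\to\infty$, the frequencies are accurate, $I_{T-1}=1$, and $\tau$ avoids $0$ on $[1,T]$. On this event, for $2\le s<T$, the difference

$$\theta_{T-1}-\theta_{s-1}=\sum_{j=s}^{T-1}(2Y_j-1)2^{-\tau_j}$$

is nonzero and has the sign of $2Y_s-1$.

A round $s$ with $O_{s-1}\ne O_{T-1}$ has $v_{Ts}=0$. Among the others, a round with $I_{s-1}=1$ has $v_{Ts}\ge1-1/i$. A round with $I_{s-1}=0$ has $\|Z_s-Z_T\|_*\ge(r_0+\eta)h$ if $Y_s=1$, and $\|Z_s-Z_T\|_*\le(r_0-\eta)h$ if $Y_s=0$.

The four values of $(I_{s-1},Y_s)$ are asymptotically equally frequent. So (15) gives $\hat Y_T\le1/2-c/8+o(1)$. By (14), the error is at least $c/25$ for large $i$. Hence $\limsup_tR_t\ge c^2/1250$. $\square$

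*Proof of Theorem 4(b).* We construct a rare window that is close to exponentially many typical windows, which are mostly far from one another. Such points are known as hubs (Radovanović *et al.*, 2010).

**First step: signals.** Let $\beta_k=2^{-dk}$ for the maximum norm and $\beta_k=e^{-dk/300}$ for the Euclidean norm. Fix $\gamma>0$ with $\gamma\sum_{k\ge1}(2k+2)e^{-k/300}\le1/10$. Put

$$\pi_k=\gamma\beta_k,\qquad c_0=\gamma\,\kappa(21/22)/3,\qquad\alpha_0=c_0/100.$$

A *signal* of length $k$ consists of independent Bernoulli$(\pi_k)$ triggers $\zeta_n$ and vectors $G_n\in\{-1,0,1\}^d$. We set $G_n=0$ if $\zeta_{n+j}=1$ for some $1\le j\le k$. Otherwise $G_n$ is drawn independently and uniformly from $\{-1,1\}^d$. The signal's *marker* at time $n$ is $(\zeta_n,\zeta_{n+k+1})$. Each trigger is thus announced $k+1$ rounds ahead, just outside a window of length $k$.

We will use countably many independent signals, at most two of each length. Let $Y_n=1$ exactly when some signal triggers at time $n$.

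**Second step: stages.** Assign an expert to each stage $i\ge1$, so that every expert occurs infinitely often. All stages whose expert has limiting window $k<\infty$ share one signal of length $k$. A stage whose expert has unbounded windows gets a new signal, longer than all earlier new signals.

For the expert of stage $i$, there are arbitrarily large $T$ such that, on the interval $\mathcal I=[T,\lceil1.1T\rceil]$, the window is constant and the bandwidth varies by a factor of at most $13/11$. To see this, note that $h_t\ge1/t$ eventually and $k_t=o(\log t)$. Among $j$ consecutive intervals of this form, only $o(j)$ contain a change of window. If the bandwidth fell by more than $13/11$ on all the others, it would eventually be below $1/t$, because $13/11>1.1$.

We will take $T=T_i$ to be a sufficiently large such value. The signal of the stage has the length $k$ that the expert uses on $\mathcal I$.

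The stage appends two digits. The first, the *tag*, encodes the marker and an address $J_n$. The second, the *carrier*, is $\mathbf 1+G_n+S_n(J_n)$. For a new signal, $J_n=1$ and $S_n=0$. For a shared signal, put $N_i=100\cdot2^idk^2$. The addresses are then independent and uniform on $\{1,\dots,N_i\}$. The table $S_n:\{1,\dots,N_i\}\to\{1,\dots,N_i\}^d$ is uniformly random, and it is redrawn at each time with probability $T^{-2}$. Addresses and tables are independent across stages and independent of the signals. They prevent this carrier from revealing $G$ at later stages.

The range of the tag does not depend on $T$, so we fix its scale first. Let $\nu$ be the norm of the all-ones vector in $\mathbb R^{dk}$. Choose the carrier's scale $\alpha$ so that

$$1.1\,\alpha\nu\le h_t\le1.3\,\alpha\nu\qquad(t\in\mathcal I).\tag{16}$$

For large $T$, condition (13) holds and $h_T$ is less than half the tag's scale.

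The resulting process is a stationary function of an i.i.d. sequence, hence ergodic. Every trigger is announced in a tag, so $Y_t$ is $\mathcal F_{t-1}$-measurable. A window of length $k$ contains the announcements of all shorter signals. For the maximum norm, this gives

$$\Gamma_k\le\frac d4\cdot2\sum_{j\ge k}\pi_j\le d\,2^{-dk}.$$

**Third step: clean windows.** Fix stage $i$ and its signal $(\zeta,G)$. Let $O_n$ consist of $Y_n$, $\sigma_n$ and all digits up to and including the tag of stage $i$. Write $\mathbf O_s=(O_{s-k},\dots,O_{s-1})$ and $\mathbf G_s=(G_{s-k},\dots,G_{s-1})$. Call a value $o$ of $\mathbf O_s$ *clean* if:

- all markers of this signal in $o$ are zero;
- at each earlier stage $j$ using this signal, the $k$ addresses are distinct and all carrier coordinates lie in $\{3,\dots,N_j\}$.

The second condition fails with probability at most $\sum_j3dk^2/N_j\le1/10$. The probability that the first fails or that $Y_s=1$ is at most $2k\pi_k+2\sum_j\pi_j\le1/10$.

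Condition on $\mathbf O_s=o$ for a clean $o$. The markers say that all triggers at times in $[s-k,s+k]$ vanish, except possibly $\zeta_s$. Table entries at distinct addresses are independent and uniform. So the carriers of an earlier stage $j$ using this signal have likelihood $N_j^{-dk}$, whatever $\mathbf G_s$ is. The remaining parts of $o$ involve only independent variables. It follows that, conditionally,

$$\begin{aligned}&\text{with probability }\pi_k:&&\zeta_s=1\text{ and }\mathbf G_s=0;\\&\text{otherwise}:&&\zeta_s=0\text{ and }\mathbf G_s\text{ is uniform on }\{-1,1\}^{dk}.\end{aligned}\tag{17}$$

**Fourth step: frequencies.** Call $(\mathbf O_s,\mathbf G_s,\zeta_s)$ the word at time $s$. The following estimates hold as $T\to\infty$ with earlier stages fixed. They are uniform in $t\in\mathcal I$ and in the choices made at later stages.

There are $e^{O(k)}=T^{o(1)}$ words. Consider two times whose distance $g$ exceeds twice the largest signal length used so far. Their words depend on each other only through the tables of earlier stages. Conditionally on all those tables being redrawn between the two windows, the words are independent and have their original laws. So indicators of these words have covariance at most $\sum_{j<i}(1-T_j^{-2})^{g-k}$ in absolute value.

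The number of occurrences of a given word among the $n=t-1-k$ past rounds therefore has variance $O(Tk)$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ every such count is within $T^{2/3}$ of its mean. Also with probability $1-o(1)$, the observed value $o$ of $\mathbf O_t$ has probability $p\ge T^{-1/4}$, and the table of stage $i$ is not redrawn during $[1,t]$.

Take $T$ large. For each $t\in\mathcal I$, with probability at least $1/2$, these three events hold, $o$ is clean, and $Y_t=0$.

**Fifth step: the error.** On this event $\mathbf G_t\in\{-1,1\}^{dk}$. Past rounds with $\mathbf O_s\ne o$ have weight zero. When $\mathbf O_s=o$, the addresses of stage $i$ agree and the table entries cancel, so

$$\big|\,\|Z_s-Z_t\|_*-\alpha\|\mathbf G_s-\mathbf G_t\|_*\big|\le\alpha\nu/24.$$

If $\zeta_s=1$, then $Y_s=1$, and (16) gives $v_{ts}\ge\kappa(21/22)$. By (17), there are at least $np\pi_k-T^{2/3}$ such rounds.

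If $\zeta_s=0$, a positive weight requires $\|\mathbf G_s-\mathbf G_t\|_*<1.35\,\nu$. For the maximum norm, this means $\mathbf G_s=\mathbf G_t$. For the Euclidean norm, it means that fewer than $0.456\,dk$ coordinates differ. A uniform sign vector meets the requirement with probability at most $\beta_k$, by Hoeffding's inequality in the Euclidean case. So there are at most $np\beta_k+T^{2/3+o(1)}$ such rounds.

Since $np\beta_k\ge T^{3/4-o(1)}$, for large $T$ the second count is at most $2/\gamma$ times the first. Hence $\hat Y_t\ge c_0$, while $\mathbb E[Y_t\mid\mathcal F_{t-1}]=Y_t=0$. By (14), the error is at least $c_0/4$. Thus $R_t\ge c_0^2/32$ throughout $\mathcal I$, which contains at least $1/11$ of the rounds up to its right end. Every expert occurs at infinitely many stages, so the theorem holds with $c=c_0^2/352$. $\square$

## 5 Conclusions

We showed that the Nadaraya–Watson rule needs neither mixing nor aggregation to predict optimally. With continuous kernels and informative features of fixed dimension, one rule meets the short-term and long-term goals, however the kernel and features are learned. Both requirements matter: a jump in the kernel lets a Markov process turn noise into bias, and long raw windows let rare hubs dominate the estimate.

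Several questions remain. Theorem 4 leaves a gap of $k^2$, and it does not identify the critical exponent for Euclidean kernels. Its bad rounds differ from expert to expert, so it does not exclude an aggregator that succeeds by switching among them. Finally, our theory allows stored features to be re-embedded only with bounded distortion. It would be useful to know which stronger forms of retraining preserve universality.
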